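# Complexity of Troubleshooting with Two Faults

Claude

*Autonomous unpublished manuscript*

The standard hardness proofs for decision-theoretic troubleshooting use devices with many possible faults. We ask how many faults are needed and show that two suffice. With two faults and imperfect actions, deciding whether a given expected cost of repair (ECR) can be achieved is NP-complete. With two faults, two perfect actions, and conditionally independent yes/no observations of varying cost, it is PSPACE-complete. If these observations may be repeated with fresh noise, deciding the optimal ECR to a precision given in binary is EXPTIME-complete. Hence no polynomial algorithm exists for that task, whether or not P = NP. The last two results rest on exponentially small differences in cost.

"Help desk. What is the printer doing?"

"Streaks on every page."

"Then it's either the toner or the drum."

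"Good. Which one do I change first?"

"There are some tests you could run. None is reliable, and each takes a while."

"Which test first, then?"

"That will need some thought."

"But there are only two possibilities."

"Yes. Please hold."

## 1. INTRODUCTION

The caller has a point. When only two faults are possible, our belief about the device is a single number, and updating it is trivial.

Decision-theoretic troubleshooting [1,2] seeks a strategy of actions and observations with the least expected cost of repair. Vomlelová [3] showed that the task is NP-hard with dependent costs, dependent actions, dependent faults, or observations. In each of her reductions the number of faults grows with the input. Also, her result for dependent actions is a completeness theorem, whereas her result for observations is only a lower bound. We ask whether the hardness comes from the number of faults, and what the exact complexity of observations is.

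### 1.1. Problem Definition

Exactly one of two faults, $F_+$ and $F_-$, is present. The results of all actions and observations are conditionally independent given the fault, as in the naive Bayes model of Jensen et al. [4]. Every action and observation has a fixed positive cost. A strategy selects each step according to the evidence $\mathbf e$ collected so far and continues until the device is repaired. Its expected total cost is its ECR. All probabilities and costs are rational numbers written in binary.

Two faults is the first case of interest. With one possible fault, observations carry no information, and the actions are sorted by the ratio of success probability to cost.

### 1.2. Three Problems

We study three versions of the task.

1. **Dependent actions.** An action may repair either fault with some probability. There are no observations.
2. **Observations.** There are just two actions, $A_+$ and $A_-$, each of cost 1. Action $A_\pm$ always repairs $F_\pm$ and never the other fault. Every observation has two answers. We call this a *simple two-fault model*. As in Ref. 3, nothing may be repeated.
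3. **Repeated observations.** In a simple two-fault model, an observation may be made any number of times. Its cost is paid each time, and its answers are independent given the fault.

In a simple two-fault model, a failed action identifies the fault. We may therefore assume that a strategy makes observations, stops, tries the action for the more probable fault, and then tries the other action if necessary. Thus

$$\mathrm{ECR}=1+E[\text{cost of observations}]+p(\text{the first action fails}).\tag{1}$$

The third version is therefore the Bayes sequential test between two simple hypotheses [5], with a choice of experiments [6].

### 1.3. Known Complexity Results

Troubleshooting with dependent actions is NP-complete [7], and Lín [8] proved that several troubleshooting problems are hard to approximate. Finite-horizon partially observable decision processes are PSPACE-complete [9]. These reductions use an unbounded number of faults or hidden states.

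Krause and Guestrin [10] showed that computing the value of information is #P-complete in naive Bayes models, and that optimizing it is $\mathrm{NP}^{\mathrm{PP}}$-hard in polytrees. Zong et al. [11] showed that finding the least expected cost of evaluating a Boolean formula is #P-hard and possible in polynomial space.

For two faults, the best earlier lower bound we know is #P-hardness. With equal priors and free observations, the optimal ECR is $(3-\Delta)/2$, where $\Delta$ is the total variation distance between two product distributions. Computing $\Delta$ is #P-hard [12].

We prove that the three versions are complete for NP, PSPACE, and EXPTIME, respectively. The last two results come from one construction, which draws on three earlier ideas:

- When evidence arrives continuously, the expected cost of sampling depends only on the distribution of the final belief (Morris and Strack [13]). We price weak observations so that this holds approximately.
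- In games on the integer line, control states can be stored in the digits of a counter, and the opponent can punish illegal moves (Arul and Reichert [14]). Here chance plays the opponent.
- For EXPTIME, we use the space-bounded interactive proofs of Goldwasser, Kalai, and Rothblum [15].

## 2. DEPENDENT ACTIONS

Suppose the streaks come from the toner or from the drum. A cleaning cycle may help in either case, and so may reseating the cartridge. Each failed attempt shifts our suspicion toward one of the faults.

Each action is tried at most once. As in Ref. 3, a sequence ends with a service call, which always repairs the device.

**THEOREM 1.** *Consider troubleshooting with two faults, dependent actions, and no observations. Deciding whether some sequence has ECR at most a given number is NP-complete. There is no fully polynomial approximation scheme unless P = NP.*

*Proof.* The ECR of a sequence can be computed in polynomial time, so the problem is in NP. We reduce from the following NP-complete problem [16].

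> 3-Partition: We are given integers $z_1,\dots,z_{3m}$ and $M$ in unary, with $M/4<z_i<M/2$ and $\sum z_i=mM$. Can the $z_i$ be split into $m$ groups, each with sum $M$?

Put
$$c_H=\frac1{4m},\qquad c_L=\frac{c_H}{16mM^2},\qquad \lambda=1+\frac{c_L}{2M}.$$
For every $z_i$ we create a *light* action with cost $c_L$ and shift $z_i$. We also create $m$ *heavy* actions with cost $c_H$ and shift $-M$. An action with cost $c$ and shift $z$ fails under $F_\pm$ with probability $(1-c)\lambda^{\pm z}$. The priors are $p(F_\pm)=\lambda^{\mp M}/Z$, where $Z=\lambda^M+\lambda^{-M}$. The service call costs 5.

An action of cost $c$ fails with probability at most $e^{-c/2}\le 1-c/4$ under either fault. Inserting an unused action just before the service call therefore lowers the ECR. So an optimal sequence uses all actions, and the contribution of the service call does not depend on their order.

Fix an order, with costs $c_1,c_2,\dots$. Let $G_j=\prod_{i\le j}(1-c_i)$, and let $u_j$ be $-M$ plus the sum of the first $j$ shifts. Write $\varphi(u)=\lambda^u+\lambda^{-u}-2$. The first $j$ actions all fail with probability $G_j(2+\varphi(u_j))/Z$. Since $\sum_jc_jG_{j-1}=1-G_{4m}$ does not depend on the order,
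$$\mathrm{ECR}=\text{constant}+\frac RZ,\qquad R=\sum_j c_jG_{j-1}\varphi(u_{j-1}),$$
where the constant is computable in polynomial time.

The costs of the light and heavy actions sum to at most $1/2$, so $1/2\le G_j\le1$. From $\varphi(u)=4\sinh^2(u\ln\lambda/2)$ and $M\ln\lambda\le1$ we get $\varphi(M)\le2M^2\varphi(1)$.

If a partition exists, perform its groups one after another, with a heavy action after each group. Every heavy action starts at $u=0$, and $-M\le u_j\le0$ throughout. Hence
$$R\le3mc_L\varphi(M)\le\tfrac38c_H\varphi(1).$$
If no partition exists, some heavy action starts at a nonzero integer $u$, so $R\ge\frac12c_H\varphi(1)$.

All numbers have polynomial length. The gap $c_H\varphi(1)/(8Z)$ is at least the inverse of a polynomial, and the ECR is below 6. A fully polynomial approximation scheme would therefore decide 3-Partition. ■

## 3. OBSERVATIONS

Now suppose that replacing the faulty part always works, and that we may print various test pages first. It remains only to decide which pages to print and when to stop.

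**THEOREM 2.** *Consider a simple two-fault model in which each observation may be made once. Deciding whether some strategy has ECR at most a given number is PSPACE-complete. Finding the first step of an optimal strategy is PSPACE-hard.*

We reduce from a form of Papadimitriou's games against nature [17].

> Game against nature: A one-tape Turing machine is confined to $S$ cells. It has choice states, coin states, and halting states, which accept or reject. In a choice state, a player selects one of the transitions that apply; there is at least one. In a coin state, a fair coin selects one of two distinct choice states, and the tape and head are unchanged. Let $r(C)$ be the least probability of rejection that the player can achieve from configuration $C$.
>
> We are given the machine, a number $0<\gamma\le1$, and two configurations $C_1,C_2$ from which every computation halts within $T\ge1$ steps. One of $r(C_1),r(C_2)$ is promised to be 0, and the other to be at least $\gamma$. Which one is 0?

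The next lemma is proved in Section 5.

**LEMMA 1.** *Consider a game against nature with $S$ in unary and $T,\gamma$ in binary. In polynomial time we can compute a simple two-fault model with two distinguished observations $O_1,O_2$, rational numbers $K$ and $\eta>0$, and an integer $D$ bounded by a polynomial in $T$ and the input length. If $r(C_i)=0$ and repetition is allowed, then:*

*(a) some strategy with $\mathrm{ECR}\le K$ begins with $O_i$, makes no later use of $O_1$ or $O_2$, and makes at most $D$ observations;*

*(b) every strategy with $\mathrm{ECR}<K+\eta$ begins with $O_i$.*

*Proof of Theorem 2.* Let $U(\mathbf e)$ be $p(\mathbf e)$ times the least expected remaining cost after evidence $\mathbf e$. Then
$$U(\mathbf e)=\min\Big\{p(\mathbf e)+\min_\pm p(F_\pm,\mathbf e),\ \ \min_O\Big[c_O\,p(\mathbf e)+\sum_yU(\mathbf e,O=y)\Big]\Big\},\tag{2}$$
where $O$ ranges over the unused observations. The recursion has linear depth, and its values have a common denominator of polynomial length. Depth-first evaluation uses polynomial space.

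Every language in PSPACE, and also its complement, is accepted by an alternating machine in polynomial time [18]. Replace the universal moves by coin tosses and join the two machines into one, inserting dummy choice states where needed. We get a game against nature with polynomial $S$ and $T$ and with $\gamma=2^{-T}$. The input belongs to the language exactly when $r(C_1)=0$.

Apply Lemma 1, and replace each observation other than $O_1,O_2$ by $D$ conditionally independent copies. The strategy in (a) now needs no repetition. Conversely, every strategy for the new model is a strategy with repetition for the old one. By (b), every optimal strategy begins with $O_i$, so its first step decides the language.

Finally, delete $O_2$. Then a strategy with $\mathrm{ECR}\le K$ exists exactly when $i=1$. ■

## 4. REPEATED OBSERVATIONS

If the streaks come and go, it may be worth printing the same test page twice. The problem now looks easier, because we need not remember which observations remain. The state of troubleshooting is just the probability that the toner is at fault. Let $\mathrm{ECR}^*$ denote the infimum of the ECR over all strategies.

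**THEOREM 3.** *Consider a simple two-fault model with repeatable observations, and rational numbers $K$ and $\eta>0$ written in binary. Distinguishing $\mathrm{ECR}^*\le K$ from $\mathrm{ECR}^*\ge K+\eta$ is EXPTIME-complete. Finding the first step of a strategy with $\mathrm{ECR}\le\mathrm{ECR}^*+\eta$ is EXPTIME-hard. Neither task has a polynomial algorithm.*

*Proof.* Suppose there are $n$ observations and the cheapest costs $c$. Only strategies with $\mathrm{ECR}\le2$ matter, and by (1) they make at most $1/c$ observations on average. Cutting such a strategy off after $H=\lceil2/(c\eta)\rceil$ observations raises its ECR by at most $1/(cH)\le\eta/2$, by Markov's inequality.

It therefore suffices to evaluate (2) with repetition up to depth $H$. Evidence matters only through the number of times each observation has given each answer. There are at most $(H+1)^{2n}$ such records, and the numbers involved have at most exponential length. Dynamic programming thus solves the problem in exponential time.

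For hardness, alternating machines do not suffice, since they would give a doubly exponentially small $\gamma$. We use the following theorem [15].

> Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space. On a member of the language, some prover makes the verifier accept with probability 1. On a nonmember, every prover is rejected with probability at least $1/2$.

Take a language in EXPTIME and pad its inputs to exponential length, so that the padded language is in P. In terms of the original input, the verifier uses polynomial space and exponential time. The padding need not be stored, because the position of the input head can be kept in a binary counter.

Treat each bit sent by the prover as a choice. The coins are public, so the player has exactly the information of the prover. Do the same for the complement of the language, and join the two machines as before. This gives a game against nature with polynomial $S$ and $\log T$ and with $\gamma=1/2$.

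Apply Lemma 1. Every strategy within $\eta/2$ of $\mathrm{ECR}^*$ begins with $O_i$, which decides the language. After $O_2$ is deleted, $\mathrm{ECR}^*\le K$ if $i=1$, and $\mathrm{ECR}^*\ge K+\eta$ if $i=2$. The last assertion follows from $\mathrm P\ne\mathrm{EXPTIME}$ [19]. ■

In sequential analysis it is customary to charge the same cost for every observation. This does not help if a third answer is allowed.

**COROLLARY.** *The decision problem of Theorem 3 remains EXPTIME-hard if all observations have the same cost and at most three answers.*

*Proof.* Let $c$ be the least observation cost. Replace each $O$ by an observation of cost $c$ that gives the answer of $O$ with probability $c/c_O$, independently of the fault, and otherwise gives a blank.

Repeating the new observation until it gives an answer simulates $O$ at expected cost $c_O$. Conversely, we simulate the new observation at expected cost $c$ by making $O$ with probability $c/c_O$. A randomized strategy is a mixture of ordinary strategies, so $\mathrm{ECR}^*$ is unchanged. ■

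## 5. SIMULATION OF A MACHINE

We now prove Lemma 1. We price the observations so that a strategy is good exactly when the final belief lands almost precisely on one of two target values. The configuration of the machine is stored in the low digits of the belief. To land on a target, the troubleshooter must clear those digits, and he can do so reliably only by playing the game without being rejected.

### 5.1. A Game with Tokens

There is one *start token*, a *control token* $(q,j)$ for each state $q$ and head position $j$, and a *cell token* $[j,\sigma]$ for each cell $j$ and symbol $\sigma$. A configuration corresponds to one control token and $S$ cell tokens. Number the kinds of token $1,\dots,d$.

The player has a *stock* $\mathbf m\in\mathbb Z^d$ of token counts and a *level* $\ell$. Put $N=5T+S+2$. Initially he holds only the start token, and $\ell=N-\frac12$. Each move removes some tokens and then goes up or down at random.

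| Move | Removes | Up | Down |
|---|---|---|---|
| Start $i$, for $i=1,2$ | the start token | level $+\frac12$ | level $-(N-\frac12)$; add the tokens of $C_i$ |
| Transition | $(q,j)$ and $[j,\sigma]$ | level $+1$; add $(q',j')$ and $[j,\sigma']$ | level $-4T$ |
| Coin | $(q,j)$ | level $+1$; add $(q',j)$ | level $-1$; add $(q'',j)$ |
| Discard | a given cell token or accepting control token | level $+1$ | level $-1$ |
| Idle | nothing | level $+1$ | level $-1$ |

There is a transition move whenever the machine, in choice state $q$ and reading $\sigma$ in cell $j$, may write $\sigma'$, enter $q'$, and move to cell $j'$. There is a coin move for each cell $j$ and each coin state $q$, with successors $q',q''$.

Any move may be made at any time, so counts may become negative. A move is *illegal* if it removes a token whose count is not positive.

Put
$$\beta=\frac{\gamma}{1600N^3},\qquad L=\Big\lceil\frac{64N^2}\beta\Big\rceil,\qquad w_k=(10L)^{-k},\qquad w=w_d.$$
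The *position* of the player is
$$x=\ell+\sum_{k=1}^dm_kw_k.$$
Its initial value $x_0$ lies between $N-\frac12$ and $N-\frac14$.

A move changes each count by at most 1. After at most $L$ moves, a nonzero stock therefore satisfies $8w/9\le|\sum_km_kw_k|\le1/9$. Since $\ell$ is a multiple of $\frac12$,
$$\big||x|-N\big|\ge\tfrac89w\quad\text{if }\mathbf m\ne0\text{ after at most }L\text{ moves}.\tag{3}$$

A move changes $x$ by $y=a>0$ if it goes up and by $y=-b<0$ if it goes down. These numbers depend only on the move, and they differ from the level changes by at most $\sum_kw_k\le1/(4T)$. Give the two outcomes the *nominal probabilities*
$$\pi_a=\frac b{a+b},\qquad \pi_{-b}=\frac a{a+b}.$$
Then $y$ has mean 0 and variance $v=ab$. The table gives $|y|\le N$ and $v\ge\frac12$, together with these bounds on the nominal probabilities:

- A start move goes down with probability at least $1/(4N)$, because $a\ge\frac14$ and $a+b\le N$.
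- A transition goes down with probability between $1/(8T)$ and $1/(2T)$.
- Each outcome of any other move has probability at least $\frac12(1-\frac1{4T})\ge\frac38$.

**LEMMA 2.** *If $r(C_j)\ge\gamma$, every strategy of finite depth that begins with start move $j$ ends with a nonzero stock with nominal probability at least $\beta$.*

*Proof.* Say that the player *fails* if he ends with a nonzero stock. Say that a stock *represents* a configuration $C$ if it consists of the control token of $C$ and some of the cell tokens of $C$.

Suppose first that, from such a stock, the player makes an illegal move that removes an absent token $\tau$. Counting from this move on, consider the event that the first two transitions go down and the first coin move does not add $\tau$. Conditions on moves that are never made are void. The two outcomes of a coin move add different tokens, so this event has probability at least
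$$\Big(\frac1{8T}\Big)^2\cdot\frac38\ge\frac1{200T^2}.$$
On this event the player fails, as the following four cases show.

1. If he makes a start move, the count of the start token becomes negative and stays so.
2. Otherwise, the total count of control tokens begins at 1 and never rises. If he makes two transitions, it becomes negative.
3. Otherwise, no transition adds anything. The total count of control tokens with coin states is then at most 1, never rises, and falls with every coin move. If he makes two coin moves, it becomes negative.
4. Otherwise, $\tau$ is never added, and its count ends negative.

Next, let the stock represent $C$, and let all computations from $C$ halt within $t$ steps. We claim that the player fails with probability at least
$$\Big(1-\frac1{2T}\Big)^t\frac{r(C)}{200T^2}.\tag{4}$$
We use induction on the depth of the strategy and consider its first decision.

- If he stops, he fails. If he moves illegally, the preceding bound applies.
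- After an idle move or a legal discard of a cell token, the stock still represents $C$.
- If he legally discards the control token, then $r(C)=0$.
- A legal transition goes up with probability at least $1-\frac1{2T}$. The stock then represents a successor $C'$ with $r(C')\ge r(C)$.
- A legal coin move leads to each of the two successors with probability at least $\frac12(1-\frac1{2T})$, and $r(C)$ is the mean of their values.

In the last two cases at most $t-1$ steps remain. This proves (4).

Finally, start move $j$ goes down with probability at least $1/(4N)$, and the stock then represents $C_j$. Since $(1-\frac1{2T})^T\ge\frac12$, the player fails with probability at least $\gamma/(1600NT^2)\ge\beta$. ■

### 5.2. The Troubleshooting Model

Put $g=\beta w^2/16$, let $h$ be the least integer with $2^{-h}N^2\le g/5$, and put
$$D=N+2hN^2,\qquad B=(L+D+1)N,\qquad \varepsilon=\frac g{16B^3}.$$
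For each move we create an observation $O$ whose answers are the two values of $y$. We set
$$p(F_\pm)=\frac{1\pm\varepsilon x_0}2,\qquad p(O=y\mid F_\pm)=\pi_y(1\pm\varepsilon y),\qquad c_O=\frac{\varepsilon v}{4N}.$$
These are probability distributions because $y$ has nominal mean 0 and $\varepsilon N\le\frac12$. The start moves give $O_1$ and $O_2$. All these numbers have polynomial length. The value of $h$ is polynomial in the input length, so $D$ is bounded as Lemma 1 requires.

Evidence $\mathbf e$ is a play of the token game, so it has a stock, a position $x$, and a nominal probability $\pi(\mathbf e)$. Define the scaled belief
$$X=\frac\mu\varepsilon,\qquad\text{where }\mu=p(F_+\mid\mathbf e)-p(F_-\mid\mathbf e).$$
Under the true probabilities $p$, the process $X$ is a bounded martingale that starts at $x_0$. All expectations below refer to $p$.

**LEMMA 3.** *Let $\Delta X$ be the change in $X$ caused by an observation with nominal variance $v$. For all evidence $\mathbf e$,*
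$$E[(\Delta X)^2\mid\mathbf e]\le(1+2\varepsilon N)v.\tag{5}$$
*If $\mathbf e$ contains at most $L+D$ answers, then also*
$$\tfrac34\pi(\mathbf e)\le p(\mathbf e)\le\tfrac54\pi(\mathbf e),\qquad |X-x|\le2\varepsilon B^2\le\frac w8,\tag{6}$$
$$E[(\Delta X)^2\mid\mathbf e]\ge(1-10\varepsilon^2B^2)v.\tag{7}$$

*Proof.* Given $\mathbf e$, answer $y$ has probability $\pi_y(1+\varepsilon y\mu)$. By Bayes' rule it changes $\mu$ to $(\mu+\varepsilon y)/(1+\varepsilon y\mu)$. Hence
$$E[(\Delta X)^2\mid\mathbf e]=(1-\mu^2)^2\sum_y\frac{\pi_yy^2}{1+\varepsilon y\mu},\tag{8}$$
which gives (5).

Let the answers in $\mathbf e$ be $y_1,\dots,y_t$ with $t\le L+D$, and put $y_0=x_0$. Then $\sum_{j=0}^t y_j=x$ and $\sum_{j=0}^t|y_j|\le B$. We have
$$p(F_\pm,\mathbf e)=\frac{\pi(\mathbf e)}2\prod_{j=0}^t(1\pm\varepsilon y_j)=\frac{\pi(\mathbf e)}2(1\pm\varepsilon x+\rho_\pm),$$
where $|\rho_\pm|\le e^{\varepsilon B}-1-\varepsilon B\le\varepsilon^2B^2\le\frac14$. Adding the two equations gives the first part of (6).

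It also follows that $\mu=(\varepsilon x+\rho)/(1+\rho')$ with $|\rho|,|\rho'|\le\varepsilon^2B^2$. Since $|\varepsilon x|\le\frac12$, we get $|\mu-\varepsilon x|\le2\varepsilon^2B^2$, which gives the second part of (6).

In particular $|\mu|\le2\varepsilon B$. The right side of (8) is therefore at least $(1-2\mu^2-\varepsilon N|\mu|)v\ge(1-10\varepsilon^2B^2)v$. ■

### 5.3. The Expected Cost of Repair

Consider a strategy with finite ECR. From now on, $X$ denotes the scaled belief at the moment the strategy stops observing. Let $V$ be the expected sum of $v$ over the observations made. By (1),
$$\mathrm{ECR}=\frac32-\frac\varepsilon2E|X|+\frac{\varepsilon V}{4N}=\frac32+\frac\varepsilon{4N}\big(\Lambda-N^2-x_0^2\big),$$
where
$$\Lambda=V+x_0^2+N^2-2NE|X|=E\big[(|X|-N)^2\big]+\Big(V-\big(E[X^2]-x_0^2\big)\Big).\tag{9}$$
By the martingale property, $E[X^2]-x_0^2$ is the expected sum of the squared increments $(\Delta X)^2$. Lemma 3 will show that the last bracket in (9) is negligible, so a good strategy must stop very close to $X=\pm N$.

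Let $K$ be the ECR that corresponds to $\Lambda=g/2$, and let $K+\eta$ be the ECR that corresponds to $\Lambda=g$.

*Proof of Lemma 1(a).* Begin with $O_i$. If it goes up, then $x=N$ and we stop. Otherwise the level is 0 and the stock consists of the tokens of $C_i$. We continue in three stages.

1. Follow a way of playing the machine that never rejects, until it accepts or a transition goes down.
2. Discard all remaining tokens.
3. Idle until the level is $\pm N$, but at most $2hN^2$ times.

By the end of stage 2 we have made at most $T+S+2\le N$ moves. The stock is zero, and the level is an integer of absolute value at most $5T+S+1<N$. At most $D$ observations are made in all.

Under the nominal probabilities, stage 3 is a fair random walk. From any level in $[-N,N]$ its expected time to reach $\pm N$ is at most $N^2$. So each block of $2N^2$ moves reaches $\pm N$ with probability at least $\frac12$, and we end with $|x|\ne N$ with nominal probability at most $2^{-h}$. Even then $(|X|-N)^2\le N^2$. By (6),
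$$E\big[(|X|-N)^2\big]\le4\varepsilon^2B^4+\tfrac54\,2^{-h}N^2\le4\varepsilon^2B^4+\frac g4.$$
Since $V\le DN^2\le B^2$, inequality (7) bounds the last bracket in (9) by $10\varepsilon^2B^4$. Thus $\Lambda\le14\varepsilon^2B^4+g/4\le g/2$. ■

*Proof of Lemma 1(b).* Suppose $\Lambda<g$, and put $W=V+x_0^2$. By (5), $E[X^2]\le2W$. The first form of (9) then gives
$$W+N^2-2N\sqrt{2W}\le\Lambda<N^2,$$
so $V\le W\le8N^2$. Every move has $v\ge\frac12$, so the strategy makes at most $16N^2$ observations on average. By (5) and the second form of (9),
$$E\big[(|X|-N)^2\big]\le\Lambda+2\varepsilon NV<g+16\varepsilon N^3\le2g.\tag{10}$$
Note that $2g<1/256$. We exclude every beginning other than $O_i$.

*The strategy makes no observation.* Then $(|X|-N)^2=(N-x_0)^2\ge1/16$, contrary to (10).

*It begins with a move that is not a start move.* This move goes up with nominal probability at least $\frac38$, and hence with true probability at least $\frac14$. The position is then at least $N+\frac14$, so by (6) the scaled belief is at least $N+\frac18$. Given this outcome, the martingale property makes the expectation of the final $|X|$ at least $N+\frac18$. Jensen's inequality gives $E[(|X|-N)^2]\ge\frac14\cdot\frac1{64}$, contrary to (10).

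*It begins with $O_j$, where $j\ne i$.* Then $r(C_j)\ge\gamma$. Cut the strategy off after $L$ observations. By Lemma 2 and (6), the shortened strategy ends with a nonzero stock with true probability at least $3\beta/4$. By Markov's inequality, the original strategy makes more than $L$ observations with probability at most $16N^2/L\le\beta/4$.

So, with probability at least $\beta/2$, the original strategy stops within $L$ observations and has a nonzero stock. In that event (3) and (6) give $\big||X|-N\big|\ge w/2$. Hence $E[(|X|-N)^2]\ge\beta w^2/8=2g$, contrary to (10). ■

## 6. CONCLUSIONS

The difficulty of troubleshooting does not come from the number of faults. Two faults make dependent actions NP-complete and yes/no observations PSPACE-complete. With repeatable observations, high-precision optimization is EXPTIME-complete, although the whole state is one probability. For that version, Vomlelová's question whether an exact polynomial algorithm exists has an unconditional negative answer. In Theorems 2 and 3, neither the number of faults nor the number of answers can be lowered.

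These two theorems use very weak, very cheap observations and exponentially small differences in ECR. They do not exclude good approximate algorithms. They also leave open the complexity of two natural restrictions: yes/no observations that all have the same cost, and yes/no observations whose error rate is the same under both faults.
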